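# Asymptotically Optimal Core Sets for Minimum Volume Enclosing Ellipsoids at Every Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subset $X$ of a finite set $S\subset\mathbb R^d$ is an $\epsilon$-core set if the minimum volume ellipsoid enclosing $X$, dilated by $1+\epsilon$ about its center, contains $S$. We prove that the worst-case size of a smallest $\epsilon$-core set is
$$(1+o(1))\min\Big\{d+\frac{d}{\epsilon(2+\epsilon)},\ \frac{d^2}{2}\Big\}$$
as $d\to\infty$, uniformly in $\epsilon>0$. In particular, at $\epsilon=1/d$ one already needs asymptotically as many points as for the exact ellipsoid. The main ingredient is an explicit point set built from Kerdock bases and an affine plane. For the weaker requirement that only the volume be approximated, we find the leading constant for each fixed $\epsilon<\sqrt e-1$.

## 1. Introduction

**The Core Set Problem:** How many points of a finite set $S\subset\mathbb R^d$ must be kept so that their minimum volume enclosing ellipsoid (MVEE), enlarged by a factor $1+\epsilon$, covers $S$?

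**Remarks:**

- For $\epsilon=0$, John's theorem [8] shows that $d(d+3)/2$ points suffice.
- Kumar and Yıldırım [10] give the bound $\mathcal O(d\log d+d/\epsilon)$ and ask about improved core set results. We determine the worst case up to a factor tending to 1 with the dimension.

## 2. Previous Work

- **Other shapes.** For balls, Bădoiu and Clarkson [1] found the optimal size $\lceil1/\epsilon\rceil$. Brandenberg and König [4] treated homothets of a convex body.
- **Greedy selection.** For core sets that approximate the volume, the term $d\log d$ was lowered to $d\log\log d$; see Todd [16].
- **Local search.** Bhaskara, Mahabadi and Vakilian [3] obtained volume core sets of size $\lceil(1+4/\epsilon)d\rceil$ for centered ellipsoids. They build on the analysis of exchanges by Madan, Singh, Tantipongpipat and Xie [12].
- **Sampling.** Nikolov [14] and Singh and Xie [15] bound the determinant lost by sampling from an optimal design.

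Our upper bounds are short adaptations of the last two methods. The contribution is the matching lower bounds. We know of no earlier determination of the leading constant for ellipsoids.

## 3. Preliminaries

- Input sets $S\subset\mathbb R^d$ are finite and have affine hull $\mathbb R^d$.
- $E_{Q,c}=\{x:(x-c)^TQ(x-c)\le1\}$. Ellipsoids are dilated about their centers.
- As in the talk [10], $X\subseteq S$ is an **$\epsilon$-core set** if $S\subseteq(1+\epsilon)\,\mathrm{MVEE}(X)$.
- $N(d,\epsilon)$ is the least $k$ such that every $S$ has an $\epsilon$-core set with at most $k$ points.
- $\gamma(d,k)$ is the infimum of $(1+\epsilon)^2-1$ over all $\epsilon>0$ with $N(d,\epsilon)\le k$.
- For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the Frobenius inner product and norm.

## 4. Main Results in Brief

**Theorem 1.** For all $k\ge d+1$,
$$\gamma(d,k)\le\frac{d+1}{k-d}.$$
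Equality holds when $d+1=2^{2j-1}-2^{j-1}$ and $k=4^j-1$, for every $j\ge2$.

**Theorem 2.** For every $\eta\in(0,1)$ there is a $d_0$ such that, whenever $d\ge d_0$ and $d+1\le k\le(1-\eta)d^2/2$,
$$\gamma(d,k)\ge(1-\eta)\frac{d+1}{k-d}.$$

**Theorem 3.** As $d\to\infty$, uniformly in $\epsilon>0$,
$$N(d,\epsilon)=(1+o(1))\min\Big\{d+\frac d{\epsilon(2+\epsilon)},\ \frac{d^2}2\Big\}.$$

**Remark:** The equality cases in Theorem 1 come from equiangular tight frames. These are scarce: real ones with the maximal number $D(D+1)/2$ of vectors in $\mathbb R^D$, $D\ge2$, are known only for $D=2,3,7,23$. The main task is to replace them in every large dimension, with almost that many vectors and no loss in the constant.

Volume core sets are treated in Theorem 4 (Section 13).

## 5. Optimization Formulation

Put $D=d+1$. Call a finite set $V\subset\mathbb R^D$ **lifted** if it spans $\mathbb R^D$ and some linear functional equals 1 on it. Up to an invertible linear map, these are exactly the sets $\{(p,1):p\in S\}$. For a spanning subset $X\subseteq V$, consider
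$$(\mathrm D(X))\qquad\max\ \log\det M(w),\qquad M(w)=\sum_{v\in X}w_vvv^T,\qquad\sum_{v\in X}w_v=D,\quad w\ge0.$$
The optimal matrix $M_X$ is unique. Write $r_X(v)=v^TM_X^{-1}v$.

**Lemma 1** (standard; see [9, 16]). A feasible $w$ with $M(w)\succ0$ is optimal if and only if $v^TM(w)^{-1}v\le1$ for all $v\in X$. For optimal $w$, all weights are at most 1, and $r_X(v)=1$ whenever $w_v>0$. If $X$ consists of the lifts $(p,1)$ of a set whose MVEE is $E_{Q,c}$, then for every $p\in\mathbb R^d$
$$(p-c)^TQ(p-c)-1=\frac Dd\big(r_X((p,1))-1\big),$$
and $\operatorname{vol}E_{Q,c}$ equals $(\det M_X)^{1/2}$ times a constant depending only on $d$.

Let $R(X)=\max_{v\in V}r_X(v)$, with $R(X)=\infty$ if $X$ does not span. Let $R^*(d,k)=\sup_V\min_{|X|\le k}R(X)$, over lifted sets $V$. Then
$$\gamma(d,k)=\frac Dd\,\big(R^*(d,k)-1\big).$$
Theorems 1 and 2 therefore compare $R^*(d,k)-1$ with $d/(k-d)$.

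We use two further facts. First, by Cauchy–Schwarz, every unit vector $v$ satisfies
$$v^TM_Xv\ge1/r_X(v)\ge2-r_X(v).\tag{1}$$

Second, lifted sets $V_1,\dots,V_L$ placed in orthogonal subspaces form a lifted set, their **direct sum**. Optimal weights for the parts $X\cap V_l$ together satisfy the condition of Lemma 1. Hence $R(X)=\max_lR(X\cap V_l)$, where each term is computed within $V_l$. A single nonzero vector in $\mathbb R^1$ is an allowed summand.

## 6. The Upper Bound

**Proof of Theorem 1.** Choose a spanning $X$ with $|X|\le k$ that maximizes $\det M_X$, and discard its vectors of weight zero. Change coordinates so that $M_X=I$. The vectors $v_i\in X$ then have unit length.

Suppose that $v\in V$ has $R:=|v|^2>1$. Then $|X|=k$, since otherwise adding $v$ would increase the determinant, by Lemma 1. Moving the weight $w_i$ from $v_i$ to $v$ cannot increase the determinant either, so
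$$1\ge\det(I-w_iv_iv_i^T+w_ivv^T)=(1-w_i)(1+w_iR)+w_i^2\langle v,v_i\rangle^2.$$
Equivalently, $(1-w_i)R+w_i\langle v,v_i\rangle^2\le1$. Summing over $i$ gives $(k-D)R+R\le k$, that is, $R\le k/(k-d)$.

For the equality cases, let $A\subset\mathbb F_2^{2j}$ be a translate, containing 0, of the support of $x_1x_2+\dots+x_{2j-1}x_{2j}$. Then $|A|=D$, and every nontrivial character sums to $\pm2^{j-1}$ over $A$. The $n=4^j$ unit vectors $D^{-1/2}(\chi(a))_{a\in A}$, one for each character $\chi$, form a lifted set. Their squared inner products all equal $(n-D)/(D(n-1))$; this is the difference set frame of [17].

If $|X|\le k=n-1$, some $v$ is omitted, and $v^TM_Xv=(n-D)/(n-1)$. By (1), $R(X)\ge k/(k-d)$. ∎

**Remark:** The exchange computation is that of [12], with unequal weights.

## 7. Plan of the Lower Bound

We need a different example in each of three regimes:

- $k/d\to1$: a tight frame (Section 8).
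- $k/d$ tends to a finite limit greater than 1: random points (Section 9).
- $k/d\to\infty$: an explicit construction (Sections 10 and 11).

## 8. Few Points

**Lemma 2.** For $d\ge2$ and $k\ge d+1$, we have $R^*(d,k)\ge d/(k-d)$.

**Proof.** Let $D'$ be the odd number in $\{d,d+1\}$, and put $n=D'+k-d$. The unit vectors
$$v_t=D'^{-1/2}\Big(1,\ \sqrt2\cos\frac{2\pi at}n,\ \sqrt2\sin\frac{2\pi at}n\Big)_{1\le a\le(D'-1)/2},\qquad t\in\mathbb Z_n,$$
satisfy $\sum_tv_tv_t^T=(n/D')I$. If $D'<D$, add a one-dimensional summand.

There are $k+1$ vectors in all, so a spanning subset of size at most $k$ omits some $v_t$. Optimal weights are at most 1, so
$$v_t^TM_Xv_t\le\frac n{D'}-1=\frac{k-d}{D'}.$$
Now apply (1). ∎

## 9. Linearly Many Points

Suppose that $d/k\to y\in(0,1)$. Let $\mu_y$ be the Marchenko–Pastur law with ratio $y$ and mean 1. It is supported away from 0, and [2]
$$\int x^{-1}d\mu_y=\frac1{1-y},\qquad\int\log x\,d\mu_y=-\phi(y),\qquad\phi(y):=1+\frac{1-y}y\log(1-y).$$

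Take $n=D^4$ independent uniform points $\xi_i\in S^{d-1}$, and let $V$ consist of the unit vectors $v_i=D^{-1/2}(1,\sqrt d\,\xi_i)$.

**Lemma 3.** For every fixed $t>0$, with probability tending to 1, all spanning $X\subseteq V$ with $|X|\le k$ satisfy
$$R(X)\ge\frac1{1-y}-t\qquad\text{and}\qquad\frac1D\log\frac{\det M_V}{\det M_X}\ge\phi(y)-t.$$

**Proof.** Fix $\delta>0$, and let $f(x)$ be either $1/(x+\delta)$ or $-\log(x+\delta)$ on $[0,\infty)$. In both cases $f$ is convex, and $f(x)$ and $f(x^2)$ are Lipschitz. Fix $k$ indices and weights $w\in[0,1]^k$ with sum $D$. Put $F_w=D^{-1}\operatorname{tr}f(M(w))$.

*Expectation.* The function $w\mapsto\mathbb EF_w$ is convex and symmetric, so equal weights minimize it. For equal weights, $M(w)$ has the principal submatrix $(d/k)\sum\xi_i\xi_i^T$, whose spectral distribution converges weakly in probability to $\mu_y$ [13]. By interlacing, the same holds for $M(w)$. Since $\operatorname{tr}M(w)=D$ and $f(x)=o(x)$ at infinity,
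$$\mathbb EF_w\ge\int f\,d\mu_y-o(1)$$
uniformly in $w$.

*Concentration.* Apply the Hoffman–Wielandt inequality to the singular values of the matrix with columns $\sqrt{w_i}v_i$. It shows that $F_w$ is an $\mathcal O_\delta(D^{-1/2})$-Lipschitz function of $(\xi_i)$. On a product of spheres $S^{d-1}$, a 1-Lipschitz function falls $s$ below its mean with probability at most $e^{-\Omega(ds^2)}$ [11]. So a fixed deviation of $F_w$ below its mean has probability $e^{-\Omega(D^2)}$.

*Union bound.* The function $F_w$ is $\mathcal O_\delta(1/D)$-Lipschitz in $w$ for the $\ell_1$ norm. Take a $1/D$-net of the admissible weights in the $\ell_\infty$ norm. There are $e^{\mathcal O(D\log D)}$ choices of indices and net weights. Hence, with probability tending to 1, every $F_w$ is at least $\int f\,d\mu_y$ minus any prescribed positive constant.

Finally, $\Sigma=(D/n)\sum v_iv_i^T$ satisfies $\mathbb E\|\Sigma-I\|_F^2\le D^2/n\to0$. We have
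$$R(X)\ge D^{-1}\operatorname{tr}(M_X^{-1}\Sigma),\qquad\det M_V\ge\det\Sigma.$$
Use $M_X\preceq M_X+\delta I$ and choose $\delta$ small in terms of $t$. ∎

## 10. Quadratically Many Points: The Construction

Let $m$ be a power of 4, let $m/4\le b\le m/2$ be an integer, and let $q>m+3$ be prime. In this section and the next, asymptotic notation refers to $m\to\infty$ and is uniform in $b$ and $q$.

We use the following result on Kerdock codes [5]. The space $\mathbb R^m$ has $m/2$ orthonormal bases, with all entries $\pm m^{-1/2}$, such that vectors from different bases have inner product $\pm m^{-1/2}$. Keep $b$ of these bases, indexed by $\mathbb Z_b$. Change signs so that every vector has a positive first entry.

### Clusters

Index the coordinates of $\mathbb R^{D_1}$, where $D_1=mq$, by $\{1,\dots,m\}\times\mathbb Z_q$. For each
$$\beta=(s,t,j)\in\Gamma:=\mathbb Z_q^2\times\mathbb Z_b,$$
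place the $j$th basis on the line $\{(x,sx+t):1\le x\le m\}$. Call these $m$ vectors the **cluster** $\beta$. Write $\beta\ni h$ if its line contains the coordinate $h$.

This gives $n=mbq^2$ unit vectors $u_i$. Let $\beta(i)$ be the cluster of $u_i$, and let $e$ be the unit vector with entries $q^{-1/2}$ on $\{1\}\times\mathbb Z_q$. Then:

- **(C1)** $\sum_iu_iu_i^T=(n/D_1)I$, and $\langle u_i,e\rangle=D_1^{-1/2}$ for all $i$.
- **(C2)** For vectors in different clusters, $\langle u_i,u_{i'}\rangle^2$ depends only on the two clusters. It is $1/m$ if their lines coincide, $1/m^2$ if they meet in one coordinate, and 0 if they are disjoint.
- **(C3)** The sum of a cluster is $\sqrt m$ times the coordinate vector at the first point of its line.

The $u_i$ alone would be a poor example, because a few complete clusters already give a multiple of the identity. We attach labels that force every cluster to carry about the same weight.

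### Labels

Let $J\subset\mathbb Z_b$ consist of the residues of the integers in $[-b^{3/4},b^{3/4}]$ and of the multiples of $\lfloor\sqrt b\rfloor$ in $[-b,b]$. Then $J=-J$ and $|J|\sim2b^{3/4}$. Every residue is a difference of two members of $J$ in at least $b^{1/4}$ ways, because every interval of length $2b^{3/4}$ contains that many multiples of $\lfloor\sqrt b\rfloor$.

Let $\Lambda$ consist of the following characters of $\Gamma$:
$$\chi(s,t,j)=\exp\Big(2\pi\mathrm i\Big[\frac{a(sx+t)}q+\frac{\zeta j}b\Big]\Big),\qquad x\in\{m+1,m+2,m+3\},\quad a\in\mathbb Z_q\setminus\{0\},\quad\zeta\in J.$$
Put $D_2=|\Lambda|=3(q-1)|J|$ and $y_\beta=D_2^{-1/2}(\chi(\beta))_{\chi\in\Lambda}$.

The set $\Lambda$ splits into conjugate pairs. Replace each pair of coordinates by $\sqrt2$ times its real and imaginary parts. This unitary change makes $y_\beta$ a unit vector in $\mathbb R^{D_2}$.

**Lemma 4.**

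(a) $\sum_\beta y_\beta y_\beta^T=(|\Gamma|/D_2)I$.

(b) For every coordinate $h$, we have $\sum_{\beta\ni h}y_\beta=0$ and $\sum_{\beta\ni h}y_\beta y_\beta^T\preceq(3bq/D_2)I$.

(c) For real numbers $W_\beta$ with mean $\overline W$, and any real diagonal matrix $H$,
$$\Big\|\sum_\beta W_\beta y_\beta y_\beta^T-H\Big\|_F^2\ge\frac{b^{1/4}|\Gamma|}{D_2^2}\sum_\beta(W_\beta-\overline W)^2.$$

**Proof.** Work in the complex coordinates. Part (a) is orthogonality of characters.

(b) On the clusters through $h=(x_0,y_0)$ we have $t=y_0-sx_0$, with $s$ and $j$ free. There $\chi$ is a constant multiple of the character of $(s,j)$ with frequency $(a(x-x_0),\zeta)$. This frequency is nonzero, which gives the first claim. It is shared by exactly three members of $\Lambda$. So each row of $\sum_{\beta\ni h}y_\beta y_\beta^*$ has three nonzero entries, each of modulus $bq/D_2$. This gives the second claim.

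(c) The matrix $H$ vanishes at every entry $(\chi,\chi')$ with $\chi'\notin\{\chi,\bar\chi\}$. At such an entry the other matrix equals $\widehat W(\chi\bar\chi')/D_2$, where $\widehat W(\psi)=\sum_\beta W_\beta\psi(\beta)$. By Parseval's identity, it suffices to write each nontrivial character $\psi$ as $\chi\bar\chi'$, with $\chi'\notin\{\chi,\bar\chi\}$, in at least $b^{1/4}$ ways.

Let $\psi$ have frequency $(\psi_1,\psi_2,\psi_3)$. If $(\psi_1,\psi_2)\ne0$, two of the three directions $(x,1)$ are not parallel to it. Hence
$$(\psi_1,\psi_2)=a(x,1)-a'(x',1)\qquad\text{with }x\ne x'\text{ and }a,a'\ne0.$$
If $(\psi_1,\psi_2)=0$, take $x=x'$ and $a=a'=1$. In both cases, combine this choice with the representations $\psi_3=\zeta-\zeta'$. ∎

### The point set

Put $D=D_1+D_2$, $\tau=b^{-1/3}$ and $\nu=(1-\tau)/D_1$. Let $V\subset\mathbb R^{D_1}\oplus\mathbb R^{D_2}$ consist of

- the $n$ **main** vectors $v_i=(\sqrt{1-\tau}\,u_i,\ \sqrt\tau\,y_{\beta(i)})$;
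- the $2D_2$ **auxiliary** vectors $(\sqrt\nu\,e,\ \pm\sqrt{1-\nu}\,e_l)$, where $e_l$ runs over the coordinate vectors of $\mathbb R^{D_2}$.

All are unit vectors, and all have inner product $\sqrt\nu$ with $(e,0)$. Put
$$\omega=\frac{D_1}{(1-\tau)n}.$$
Then
$$D_2/D_1=\Theta(b^{-1/4}),\qquad\omega\sim D/n,\qquad n\omega^2=\Theta(1),\qquad D\omega=\Theta(1).$$

Give each main vector weight $\omega$. Divide the remaining weight $Z=D-n\omega$ equally among the auxiliary vectors. Since $\tau=o(D_2/D_1)$, we have $0<Z<D_2$.

Let $\Sigma$ be the resulting matrix. Its off-diagonal block vanishes by (C3) and Lemma 4(b). By (C1) and Lemma 4(a), its diagonal blocks are $I+Z\nu\,ee^T$ and $(1-Z\nu/D_2)I$. Therefore
$$\Sigma=I+O,\qquad\operatorname{tr}O=0,\qquad\|O\|_F\le2D_2/D_1=o(1).\tag{2}$$
In particular $V$ spans, so it is lifted.

**Remark:** Placing a small frame on the blocks of a design is the idea behind Steiner frames [7]. Labeling Kerdock bases by extra coordinates comes from de Caen's equiangular lines [6]. His labels occupy a third of the dimension, which would cost a constant factor here. Ours occupy $o(D)$ dimensions, and the auxiliary vectors let them be short enough not to disturb (C2).

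## 11. Analysis of the Construction

**Lemma 5.** Fix $\delta\in(0,1)$. Every $X\subseteq V$ with $R(X)\le1+(1-\delta)\omega$ contains all but $o(n)$ of the main vectors.

**Proof.** Let $M=M_X$ and $\Delta=M-I$. Let $w_i$ be the optimal weight of $v_i$, taken to be zero if $v_i\notin X$. All vectors have unit length, so $\operatorname{tr}\Delta=0$. By (1),
$$v^T\Delta v\ge0\quad(v\in X),\qquad v^T\Delta v\ge-(1-\delta)\omega\quad(v\in V).\tag{3}$$

*Step 1: $\|\Delta\|_F=\mathcal O(1)$.* Let $\lambda$ run over the eigenvalues of $M$, and put
$$\Psi=\operatorname{tr}M^{-1}-D=\sum(\lambda+\lambda^{-1}-2).$$
Each term is nonnegative, so $\lambda^{\pm1}\le\Psi+2$. Thus
$$\|M^{\pm1}-I\|_F^2=\sum\lambda^{\pm1}(\lambda+\lambda^{-1}-2)\le(\Psi+1)^2.$$
Also $\operatorname{tr}(M^{-1}\Sigma)\le D\,R(X)$. With (2), this gives $\Psi\le D\omega+(\Psi+1)\|O\|_F$. Hence $\Psi=\mathcal O(1)$, and the claim follows.

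*Step 2: the clusters carry nearly equal weight.* Let $\bar w_\beta$ be the mean of $w_i$ over the cluster $\beta$, and let $\bar w$ be the mean over all main vectors. The lower right block of $\Delta$ equals $\tau\sum_\beta m\bar w_\beta y_\beta y_\beta^T$ plus a diagonal matrix. By Lemma 4(c) and Step 1,
$$m\sum_\beta(\bar w_\beta-\bar w)^2=\mathcal O\Big(\frac{D_2^2}{\tau^2b^{1/4}|\Gamma|m}\Big)=\mathcal O(b^{-1/12}).$$
The upper left block of $M$ has trace $(1-\tau)n\bar w+\mathcal O(1)$. By Step 1, this trace is also $D_1+\mathcal O(\sqrt D)$. So $\bar w\sim\omega$, and
$$\sum_i(\bar w_{\beta(i)}-\omega)^2=o(1).\tag{4}$$

*Step 3: behavior within a cluster.* Put $z_i=v_i^T\Delta v_i$, and regard $u_i$ and $y_\beta$ as vectors in $\mathbb R^D$. For $\beta=\beta(i)$,
$$z_i=(1-\tau)\,u_i^T\Delta u_i+2\sqrt{\tau(1-\tau)}\,u_i^T\Delta y_\beta+\tau\,y_\beta^T\Delta y_\beta.$$
The last term depends only on $\beta$. The first term is $(1-\tau)^2w_i$ plus a number depending only on $\beta$. This follows from orthonormality within the cluster, from (C2) for the other clusters, and from (C1) for the auxiliary vectors.

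Each cluster is an orthonormal basis on its line. By Lemma 4(b), the squares of the middle terms therefore sum to at most
$$4\tau\sum_h\sum_{\beta\ni h}(e_h^T\Delta y_\beta)^2\le\frac{12\tau bq}{D_2}\|\Delta\|_F^2=\mathcal O(b^{-1/12}).$$

Let $\bar z_\beta$ be the mean of $z_i$ over the cluster $\beta$. Subtracting cluster means and using (4), we obtain
$$z_i=\bar z_{\beta(i)}+(1-\tau)^2(w_i-\omega)+g_i,\qquad\sum_ig_i^2=o(1)=o(n\omega^2).\tag{5}$$

*Step 4: an upper bound on the total.* By (2), we have $\langle\Delta,\Sigma\rangle=\langle\Delta,O\rangle=o(1)$. By (3), the auxiliary vectors contribute at least $-Z\omega=-o(1)$ to this inner product. Hence $\omega\sum_iz_i\le o(1)$, that is,
$$\sum_iz_i\le o(n\omega).\tag{6}$$

*Step 5: counting.* Call $i$ *exceptional* if $|g_i|>\delta\omega/4$. By (5), there are $o(n)$ exceptional indices. Call a cluster *deficient* if it contains a nonexceptional index $i$ with $v_i\notin X$.

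For such an index $w_i=0$. So (3) and (5) give, for large $m$,
$$\bar z_{\beta(i)}\ge-(1-\delta)\omega+(1-\tau)^2\omega-\delta\omega/4\ge\delta\omega/2.$$
In the other clusters, (3) gives $z_i\ge0$ for nonexceptional indices and $z_i\ge-\omega$ for exceptional ones. If there are $K$ deficient clusters, then
$$\sum_iz_i\ge Km\delta\omega/2-o(n\omega).$$
Comparing with (6) gives $Km=o(n)$. Every omitted main vector is exceptional or lies in a deficient cluster. ∎

## 12. Core Set Size

**Proof of Theorem 2.** It suffices to show that
$$\liminf\ \big(R^*(d,k)-1\big)\frac{k-d}d\ge1\tag{7}$$
along every sequence with $d\to\infty$ and $d+1\le k\le(1-\eta)d^2/2$. We may assume that $k/d$ has a limit in $[1,\infty]$. If the limit is 1, use Lemma 2. If it is finite and greater than 1, use Lemma 3.

Suppose that $k/d\to\infty$, and let $D=d+1$ again denote the full lifted dimension. Fix $0<\delta<\eta$ and put
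$$\rho=(1+\delta)k/D,\qquad L=\lfloor D/(2\rho)\rfloor,\qquad D'=\lfloor D/L\rfloor,\qquad\theta=2\rho L/D.$$
Since $2\rho\le D$, we have $L\ge1$ and $\theta\in(1/2,1]$. Also $D'\ge\lfloor2\rho\rfloor\to\infty$.

Choose the parameters of Section 10 as follows:

- $m$ is the largest power of 4 not exceeding $(D')^{1/3}$;
- $b=\lfloor\theta m/2\rfloor$;
- $q$ is the largest prime with $mq+3(q-1)|J|\le D'$.

By the prime number theorem, the resulting set has dimension $(1-o(1))D'$. Its parameters satisfy
$$n\sim\theta(D')^2/2\sim\rho D',\qquad\omega\sim1/\rho.$$
Take the direct sum of $L$ copies, and fill the remaining dimensions with one-dimensional summands.

Apply Lemma 5 to each copy. Any $X$ with $R(X)\le1+(1-\delta)\omega$ has at least
$$(1-o(1))Ln\sim(1+\delta)k$$
elements, which exceeds $k$ for large $d$. Hence
$$R^*(d,k)-1\ge(1-\delta)\omega\sim\frac{1-\delta}{1+\delta}\cdot\frac d{k-d}.$$
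Letting $\delta\to0$ proves (7). ∎

**Proof of Theorem 3.** Put $\gamma_0=\epsilon(2+\epsilon)$. The proof of Theorem 1 and John's theorem give
$$N(d,\epsilon)\le\min\Big\{d+\Big\lceil\frac{d+1}{\gamma_0}\Big\rceil,\ \frac{d(d+3)}2\Big\}.$$

For the lower bound, fix $0<\eta<1/2$ and let
$$k=\big\lfloor(1-2\eta)\min\{d+d/\gamma_0,\ d^2/2\}\big\rfloor.$$
If $k\le d$, then $N(d,\epsilon)>k$ trivially. Otherwise $k-d\le(1-2\eta)d/\gamma_0$. For $d\ge d_0(\eta)$, Theorem 2 gives $\gamma(d,k)>\gamma_0$, so again $N(d,\epsilon)>k$. The threshold $d_0(\eta)$ does not depend on $\epsilon$. ∎

## 13. Extension: Volume Core Sets

Let $N_{\rm vol}(d,\epsilon)$ be the least $k$ such that every $S$ has a subset $X$ of at most $k$ points with
$$\operatorname{vol}\mathrm{MVEE}(S)\le(1+\epsilon)^d\operatorname{vol}\mathrm{MVEE}(X).$$
This is the weaker notion used in [3]. The function $\phi(y)=\sum_{i\ge1}y^i/(i(i+1))$ from Section 9 increases from 0 to 1 on $[0,1]$.

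**Theorem 4.** Fix $0<\epsilon<\sqrt e-1$, and let $y$ solve $\phi(y)=2\log(1+\epsilon)$. Then, as $d\to\infty$,
$$N_{\rm vol}(d,\epsilon)=(1/y+o(1))\,d.$$

**Proof.** Let $d/k\to y'\in(0,1)$. As in [14, 15], sample $k$ vectors independently from an optimal design for $V$, and give each weight $D/k$. By the Cauchy–Binet formula, the expected determinant is
$$\det M_V\prod_{i=0}^{D-1}(1-i/k)=e^{-(\phi(y')+o(1))D}\det M_V.$$
By Lemma 1, $k$ points therefore suffice for large $d$ if $y'<y$. By Lemma 3, they do not suffice if $y'>y$. ∎

**Remark:** As $\epsilon\to0$, we have $1/y\sim1/(4\epsilon)$. For small fixed $\epsilon$, containment therefore costs about twice as many points as volume approximation.

## 14. Conclusions and Future Directions

- The core set bound of [10] can be lowered to $d+\lceil(d+1)/(\epsilon(2+\epsilon))\rceil$. Its minimum with John's bound is asymptotically optimal at every accuracy, and the two cross at $\epsilon\sim1/d$.
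- Our lower bounds are asymptotic apart from Lemma 2 and the equality cases in Theorem 1. We have not optimized the rate of convergence.
- Does $\gamma(d,k)\sim(d+1)/(k-d)$ persist all the way to $k=d(d+3)/2-1$?
- Theorem 4 covers only fixed $\epsilon$. What is the leading constant for volume core sets when $\epsilon=\Theta(1/d)$?
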